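# Lower bounds on the size of exact linear programs for ℓ₁ uncertainty models

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ₁ uncertainty models containing $n$ given impulse responses of length $m$ form a polyhedron, whose standard linear description has $2mn+n$ inequalities. This paper shows that, in the worst case, no exact description is much smaller, whatever auxiliary variables are used. For $4\le n\le m$, an explicit set of impulse responses requires $\Omega(nm/\log\log n)$ inequalities. For $m\le n\le m^\kappa$, with $\kappa$ fixed, the worst-case size is $nm$ up to a power of $\log m$. The examples have exponentially decaying samples.

*Key words:* Uncertainty model, ℓ₁ Chebyshev center, linear programs, extension complexity, lower bounds.

## 1 Introduction

Robust control design in the ℓ₁ setting starts from a nominal model and a bound on the peak-to-peak gain of the model error [4]. When the plant is known through $n$ impulse responses of length $m$, the best nominal model in a given class is a conditional ℓ₁ Chebyshev center. Casini, Garulli and Vicino [3] observed that the natural Linear Program (LP) for this center has $2mn+n$ constraints and quickly becomes impractical. They replaced it by a sequence of LPs with $4m+n$ constraints, each valid on one box of a grid. One may ask whether a better choice of variables would give a single LP of similar size, valid everywhere.

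The least number of inequalities describing a polyhedron with the help of auxiliary variables is its *extension complexity* [13]. It can be far below the size of the natural description [9]. Savings are possible even for Cartesian products [11], so the costs of $n$ norm constraints cannot simply be added. For the present polyhedron, general arguments give little. Counting faces [9] yields a bound of order at most $n+m\log n$, and counting parameters [8] one of order $\sqrt{nm}$. Embedding a hard polytope [7,10], with one model per facet, yields at most $n$. A nearly cubic bound has recently been reported for the spanning tree polytope [14], whose standard description also repeats one block $n$ times. Conditional running time bounds for the discrete 1-center problem are given in [1]. No lower bound close to $nm$ appears to be known for intersections of ℓ₁ balls.

In this paper, the natural LP is shown to have optimal worst-case size among exact formulations, up to a factor $O(\log\log n)$ when $4\le n\le m$, and up to a polylogarithmic factor when $n$ is polynomial in $m$. The first bound also holds for any LP that is only required to return the conditional center and radius once an arbitrary one-dimensional model class is imposed. The results concern the size of formulations, not the running time of algorithms.

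The proofs start from the factorization theorem of Yannakakis [13]. They use a variant of the fooling set argument (see e.g. [6]) that compares orders of magnitude instead of zero patterns. The use of orders of magnitude for such bounds is due to Shitov [12], and entropy arguments were used for extended formulations in [2]. The new ingredients are the examples and the counting arguments on a binary tree which multiply the factors $n$ and $m$.

Section 2 defines LP formulations. Section 3 gives the construction and a first bound, which is sharpened in Section 4. Section 5 treats the case of more models than samples. Section 6 contains an example, and Section 7 concludes.

## 2 Problem formulation

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^m$ be a set of impulse responses and let $F(c)=\max_j\|x_j-c\|_1$. The uncertainty model with nominal response $c$ and bound $r$ contains $\mathcal X$ exactly when $(c,r)$ belongs to
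$$\mathcal P(\mathcal X)=\{(c,r):\ r\ge F(c)\}.$$
A minimizer of $F$ over a model class $\mathcal C$ is a *conditional Chebyshev center*, and the minimum is the *conditional radius*.

**Definition 1** *An* LP formulation of size $R$ *of a set $\Pi\subseteq\mathbb R^{m+1}$ is a system of $R$ linear inequalities and any number of linear equations in variables $(c,r,q)$, whose solution set projects onto $\Pi$. The dimension of $q$ and the real coefficients are arbitrary.*

Let $R(\mathcal X)$ be the least size of a formulation of $\mathcal P(\mathcal X)$. Let $R(n,m)$ be its maximum over all sets of at most $n$ points in $\mathbb R^m$. It is nondecreasing in $n$, and also in $m$, since responses can be padded with zeros and equations are free. The formulation in [3, eq. (9)] is
$$-q_{j,i}\le x_{j,i}-c_i\le q_{j,i},\qquad \sum_{i=1}^m q_{j,i}\le r, \tag{1}$$
so that $R(n,m)\le 2mn+n$. The aim is to bound $R(n,m)$ from below. The following form of the theorem in [13] will be used.

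**Lemma 1** *Let $\Pi$ have a formulation of size $R$. There are functions $\beta_1,\dots,\beta_R:\Pi\to[0,\infty)$ such that every affine function whose minimum on $\Pi$ is zero coincides on $\Pi$ with $\sum_l\alpha_l\beta_l$, for some constants $\alpha_l\ge0$.*

**Proof.** For each point of $\Pi$ fix a feasible $q$, and let $\beta_l$ be the slack of the $l$-th inequality. The $\alpha_l$ are optimal dual multipliers for the minimization of the affine function. □

Throughout, logarithms are in base 2 and $t_+=\max\{t,0\}$. Given $L\ge1$, a *node* is a binary word $u$ of length $|u|<L$. The notation $u\prec u'$ means that $u$ is a proper prefix of $u'$, and $[u]$ is the set of words of length $L$ beginning with $u$. For a set $V$ of nodes, let $\mu(V)=\sum_{u\in V}2^{-|u|}$. Notice that $\mu(V)\le L$.

## 3 A lower bound on the number of constraints

Let $n\ge2$, $L\ge1$, $m=n+L$ and $0<\varepsilon\le 1/(4n^4L^2)$. Consider the set $\mathcal X$ of responses
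$$x_j=(\mathbf e_j,\ j\varepsilon,\ j\varepsilon^2,\dots,\ j\varepsilon^L),\qquad j=1,\dots,n, \tag{2}$$
where $\mathbf e_j$ is the $j$-th unit vector of $\mathbb R^n$. The last $L$ coordinates are called *levels*.

The first $n$ coordinates serve to equalize distances. For $v\in[0,n+1]^L$, let $\delta_j=\sum_k\varepsilon^k|v_k-j|\le2n\varepsilon$, and define $\pi(v)=(c,r)$ by
$$c=\big(\tfrac12\delta_1,\dots,\tfrac12\delta_n,\ v_1\varepsilon,\dots,v_L\varepsilon^L\big),\qquad r=1+\tfrac12\sum_j\delta_j .$$
Then $\|x_j-c\|_1=r$ for every $j$, so $\pi(v)\in\mathcal P(\mathcal X)$.

Given $j$ and $z\in\{0,1\}^L$, let $\sigma$ have entry $-1$ in position $j$, entry $+1$ in the other positions up to $n$, and entry $2z_k-1$ at level $k$. The affine function
$$s_{j,z}(c,r)=\tfrac12\big(r-\langle\sigma,c-x_j\rangle\big)$$
is nonnegative on $\mathcal P(\mathcal X)$, and
$$s_{j,z}(\pi(v))=\sum_{k:\,z_k=0}\varepsilon^k(v_k-j)_+ +\sum_{k:\,z_k=1}\varepsilon^k(j-v_k)_+ . \tag{3}$$
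Let us say that $(j,z)$ *agrees* with $v$ at level $k$ if the $k$-th term in (3) is zero. This holds for every $j$ when $v_k=(n+1)z_k$. In particular, $s_{j,z}$ vanishes at $\pi((n+1)z)$, so Lemma 1 applies to it. If $(j,z)$ agrees with $v$ at all levels $k<t$, then
$$s_{j,z}(\pi(v))\le2n\varepsilon^t. \tag{4}$$

**Definition 2** *A* test *at level $i\in\{1,\dots,L\}$ is a quadruple $e=(u,j,z,y)$, where $u$ is a node of length $i-1$, $j\in\{1,\dots,n\}$, $z\in[u0]$ and $y\in\{0,1\}^{L-i}$. Its* weight *is $2^{-|u|}4^{-(L-i)}$, and its vector is*
$$v_e=\big((n+1)u,\ j+1,\ (n+1)y\big).$$

The total weight of the tests is $nL$. For two tests $e=(u,j,z,y)$ and $e'$, set $S(e,e')=s_{j,z}(\pi(v_{e'}))$. By (3), $S(e,e)\ge\varepsilon^i$ for a test at level $i$.

Suppose that $\mathcal P(\mathcal X)$ has a formulation of size $R<nL$. Lemma 1 gives
$$S(e,e')=\sum_{l=1}^R\alpha_l(e)\beta_l(e')$$
with nonnegative factors. Give each test $e$ a *color* $l$ maximizing $\alpha_l(e)\beta_l(e)$. If $e,e'$ have levels $i,i'$ and the same color $l$, then
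$$S(e,e')S(e',e)\ \ge\ \alpha_l(e)\beta_l(e)\,\alpha_l(e')\beta_l(e')\ \ge\ \frac{\varepsilon^{i+i'}}{R^2}\ >\ 4n^2\varepsilon^{i+i'+1}. \tag{5}$$

It will be shown that the tests of one color have small total weight. Fix a color, and let $U$ be the set of nodes occurring in its tests. For $u\in U$, let $A_u\subseteq[u0]$ be the set of words $z$ occurring in its tests at $u$. Let $B_u\subseteq[u]$ consist of both words $u0y$ and $u1y$, for every $y$ occurring in these tests. Define the densities
$$f(u)=\frac{|A_u|}{|[u0]|},\qquad g(u)=\frac{|B_u|}{|[u]|}.$$

**Lemma 2** *The tests of the fixed color have the following properties.*

*(a) All those at a node $u$ have the same index, denoted by $j(u)$.*

*(b) If $u\prec u'$ are in $U$, then $A_u$ does not meet both $[u'0]$ and $[u'1]$.*

*(c) If $u\prec u'$ are in $U$ and $B_u$ meets $[u'0]$, then the bit following $u$ in $u'$ is $1$ if and only if $j(u')>j(u)$.*

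**Proof.** In each case, a failure gives tests $e=(u,j,z,y)$ and $e'=(u',j',z',y')$ of the fixed color which contradict (5). Let $i,i'$ be their levels.

(a) Let $u=u'$ and $j<j'$. Since $z'_i=0$ and $j+1\le j'$, the pair $(j',z')$ agrees with $v_e$ at all levels $k\le i$. Moreover, $(j,z)$ agrees with $v_{e'}$ at all $k<i$. By (4), $S(e',e)\le2n\varepsilon^{i+1}$ and $S(e,e')\le2n\varepsilon^i$.

(b) Take any $e'$ at $u'$. If $A_u$ meets both sets, choose $e$ at $u$ with $z\in[u'1]$ when $j\le j'$, and with $z\in[u'0]$ when $j>j'$. Then $(j,z)$ agrees with $v_{e'}$ at all $k\le i'$, and $(j',z')$ agrees with $v_e$ at all $k<i$. Thus $S(e,e')\le2n\varepsilon^{i'+1}$ and $S(e',e)\le2n\varepsilon^i$.

(c) Take any $e'$ at $u'$, and take $e$ at $u$ whose suffix $y$ comes from a word in $B_u\cap[u'0]$. Then $(j',z')$ agrees with $v_e$ at all $k\le i'$ with $k\ne i$. If the claim fails, either $z'_i=1$ and $j'\le j$, or $z'_i=0$ and $j'\ge j+1$. In both cases there is agreement at level $i$ too, so $S(e',e)\le2n\varepsilon^{i'+1}$. The common prefix $u$ gives $S(e,e')\le2n\varepsilon^i$. □

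By (a), the total weight of the tests of this color is at most
$$\sum_{u\in U}2^{-|u|}f(u)g(u). \tag{6}$$

**Lemma 3** *For every $V\subseteq U$,*
$$\sum_{u\in V}2^{-|u|}f(u)\le2\log\big(1+\mu(V)/2\big).$$

**Proof.** Let $w$ be uniform in $\{0,1\}^L$, and let $N(w)$ be the number of $u\in V$ with $w\in A_u$. The left-hand side equals $2\,\mathbb EN$. Let $N_u(w)$ be the number of $u'\in V$ with $u\prec u'\prec w$.

Fix $u\in V$. Starting from $u0$, generate a word of length $L$ by appending fair random bits, with one exception. Whenever the current word $u'$ lies in $V$ and $[u']$ meets $A_u$, append the bit that keeps the word a prefix of an element of $A_u$. This bit is unique by Lemma 2(b). Each $w\in A_u$ is generated with probability $2^{N_u(w)-(L-|u|-1)}$. These probabilities sum to at most one, and hence
$$\mathbb E\big[\mathbf 1_{A_u}2^{N_u}\big]\le2^{-|u|-1}. \tag{7}$$
The nodes counted by $N(w)$ are all prefixes of $w$, so
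$$\sum_{u\in V}\mathbf 1_{A_u}2^{N_u}\ge1+2+\dots+2^{N-1}=2^N-1.$$
Jensen's inequality and (7) give $2^{\mathbb EN}\le1+\mu(V)/2$. □

**Theorem 1** *The set (2) satisfies*
$$R(\mathcal X)\ge\frac{nL}{2\log(1+L/2)}.$$

**Proof.** The denominator exceeds one, so it can be assumed that $R=R(\mathcal X)<nL$. By (6) and Lemma 3, each color has weight at most $2\log(1+L/2)$. The $R$ colors together have weight $nL$. □

## 4 A sharper asymptotic bound

Theorem 1 loses a factor $\log L$. Property (c), which has not been used yet, replaces it by $\log\log n$. It says that a single index $j(u')$, which carries only $\log n$ bits, must predict many earlier fair bits. This is possible on many scales only if the densities $g(u)$ are small.

**Lemma 4** *Let $p\ge1$ be an integer and $K=2^{p+7}\lceil\log n\rceil$. If $V\subseteq U$ and $g(u)\ge2^{-p}$ for all $u\in V$, then $\mu(V)\le200\cdot2^pK^{6p}$.*

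**Proof.** Assume $V\neq\emptyset$. Let $w$ be uniform in $\{0,1\}^L$, and let $u_1\prec\dots\prec u_M$ be its prefixes in $V$, so that $\mathbb EM=\mu(V)$. Read $w$ from left to right. Let $\mathcal F_k$ be the information available on reaching $u_k$, or the end of $w$ if $k>M$. For $k\le M$, the bit $\xi_k$ following $u_k$ is fair given $\mathcal F_k$, and is $\mathcal F_{k+1}$-measurable. Define
$$I_k=\mathbf 1\{w\in B_{u_k}\},\qquad \chi_k(j)=\mathbf 1\big\{\xi_k=\mathbf 1\{j>j(u_k)\}\big\},$$
both being zero for $k>M$. Since $B_u$ is invariant under flipping the bit following $u$, for each fixed $j$ one has
$$\mathbb E[I_k\chi_k(j)\mid\mathcal F_k]=\tfrac12\,\mathbb E[I_k\mid\mathcal F_k]. \tag{8}$$
Set $G=\mathbb E\sum_kI_k\ge2^{-p}\mu(V)$. It suffices to prove $G\le200K^{6p}$.

*Choice of a scale.* For $s\ge0$, divide the positive integers into consecutive blocks of length $K^s$. Let $k_s=K^s\lceil k/K^s\rceil$ be the last element of the block containing $k$, and put
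$$Y_{k,s}=\mathbb E[I_k\mid\mathcal F_{k_s+1}],\qquad \Phi_s=\mathbb E\sum_kY_{k,s}\log Y_{k,s}\le0 .$$
For each $k$, $Y_{k,s}$ is a martingale in $s$, and it vanishes when $k>M$. When $k\le M$, its conditional mean given $\mathcal F_k$ is $g(u_k)\ge2^{-p}$. Jensen's inequality thus gives $\Phi_0\ge-pG$. Hence there is $s<6p$ with $\Phi_{s+1}-\Phi_s\le G/6$.

Fix this $s$. Write $W=K^s$, $Y_k=Y_{k,s}$, $Y'_k=Y_{k,s+1}$ and $k'=k_{s+1}$. Blocks of length $W$ and $KW$ are called *short* and *long*, respectively.

Let $D_k$ be the event that at least one of the following holds:

- $k'>M$;
- $k$ lies in the last short block of its long block;
- $k'\le M$, and either $\xi_{k'}=1$ or $\chi_k(j(u_{k'}))=1$.

By Lemma 2(c), $I_k=0$ outside $D_k$. Since $D_k\in\mathcal F_{k'+1}$, also $Y'_k=0$ outside $D_k$. Put $G'=\mathbb E\sum_kY_k\mathbf 1_{D_k}$. The martingale property and the log-sum inequality yield
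$$\frac G6\ \ge\ \Phi_{s+1}-\Phi_s=\mathbb E\sum_kY'_k\log\frac{Y'_k}{Y_k}\ \ge\ G\log\frac G{G'} .$$
Therefore
$$G'\ge2^{-1/6}G\ge0.89\,G. \tag{9}$$

*Upper bound on $G'$.* Call a long block *started* if its first element is at most $M$. The expected number $Q$ of started blocks satisfies
$$Q\le1+\frac{\mu(V)}{KW}\le1+\frac{2^pG}{KW}. \tag{10}$$
The indices with $k'>M$ contribute at most $KW$ to $G'$. The last short blocks contribute at most $WQ$. For all other indices, $Y_k$ and $\chi_k(j(u_{k'}))$ are $\mathcal F_{k'}$-measurable, while $\xi_{k'}$ is fair given $\mathcal F_{k'}$. For a long block $J$, let $T_J(j)=\sum_{k\in J}Y_k\chi_k(j)$. Then
$$G'\le KW+WQ+\tfrac12G+\tfrac12\,\mathbb E\sum_J\max_jT_J(j). \tag{11}$$

Fix $J$ and $j$. For $h=1,\dots,K$, let $T_h\in[0,W]$ be the part of $T_J(j)$ coming from the $h$-th short block. Let $\mathcal G_h$ be $\mathcal F_k$ for the first element $k$ of that block, and let $\nu_h$ be the conditional mean, given $\mathcal G_h$, of the sum of the $I_k$ over that block. The variable $T_h$ is known at the beginning of the next short block, and $\mathbb E[T_h\mid\mathcal G_h]=\nu_h/2$ by (8). Since $2^t\le1+t$ on $[0,1]$,
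$$\mathbb E\big[2^{T_h/W}\mid\mathcal G_h\big]\le1+\frac{\nu_h}{2W}\le2^{0.73\,\nu_h/W}.$$
Let $\nu=\sum_h\nu_h$, which does not depend on $j$. Successive conditioning gives
$$\mathbb E\big[2^{(T_J(j)-0.73\nu)/W}\mid\mathcal G_1\big]\le1.$$
Summing over the $n$ values of $j$ and applying Jensen's inequality,
$$\mathbb E\big[\max_jT_J(j)-0.73\,\nu\mid\mathcal G_1\big]\le W\log n .$$
The left-hand side is zero if $J$ is not started. Hence
$$\mathbb E\sum_J\max_jT_J(j)\le0.73\,G+WQ\log n.$$
By (10), (11) and the definition of $K$,
$$G'\le0.865\,G+KW+\tfrac32\lceil\log n\rceil WQ\le0.88\,G+2KW.$$
Together with (9), this gives $G\le200KW\le200K^{6p}$. □

**Theorem 2** *The set (2) satisfies*
$$R(\mathcal X)\ge\frac{nL}{516+48\log\lceil\log n\rceil}.$$
*Consequently, there is an absolute constant $C$ such that, for $4\le n\le m$,*
$$\frac{nm}{C\log\log n}\le R(n,m)\le2mn+n .$$

**Proof.** Again assume $R(\mathcal X)<nL$ and fix a color. Let $\lambda=\log\lceil\log n\rceil$. For $p\ge1$, let $V_p=\{u\in U:\ 2^{-p}<g(u)\le2^{1-p}\}$. By Lemma 4,
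$$\log\big(1+\mu(V_p)/2\big)\le7+p+6p(p+7+\lambda).$$
Applying Lemma 3 to each $V_p$, the sum (6) is at most
$$\sum_{p\ge1}2^{2-p}\,(7+43p+6p^2+6p\lambda)=516+48\lambda .$$
This proves the first claim. For the second, use (2) with $\lfloor n/2\rfloor$ responses and $L=m-\lfloor n/2\rfloor$. □

Definition 1 asks for a description of all of $\mathcal P(\mathcal X)$. The next result shows that the same bounds hold when one only wants conditional centers in linear model classes, as in [3].

**Proposition 1** *Let $\hat{\mathcal X}=\{(1,x_j)\}\subset\mathbb R^{m+1}$, with $x_j$ as in (2). Consider a system of $R$ linear inequalities and any number of linear equations in $(\hat c,r,q)$. Suppose that, for every one-dimensional subspace $\mathcal C$, the minimum of $r$ subject to this system and to $\hat c\in\mathcal C$ is the conditional radius of $\hat{\mathcal X}$, and is attained at a conditional center. Then $R$ satisfies the lower bounds on $R(\mathcal X)$ in Theorems 1 and 2.*

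**Proof.** Let $\Pi$ be the set of $(c,r)$ such that $((1,c),r,q)$ is feasible for some $q$. Let $\|c\|_1<1$. On the line $\{\theta(1,c)\}$, the worst-case distance from $\hat{\mathcal X}$ is
$$|1-\theta|+F(\theta c)\ge F(c)+(1-\|c\|_1)\,|1-\theta| .$$
So the unique conditional center is $(1,c)$, with radius $F(c)$. It follows that $(c,F(c))\in\Pi$, and that $(c,r)\in\Pi$ implies $r\ge F(c)$.

All points $\pi(v)$ have $\|c\|_1<1$, and hence lie in $\Pi$. Each $s_{j,z}$ has on $\Pi$ a local minimum equal to zero at $\pi((n+1)z)$, which is global by convexity. These are the only properties of $\mathcal P(\mathcal X)$ used in the two theorems. □

## 5 More models than samples

The set (2) spends one coordinate per model to make all distances equal. When $n>m$, only some of the distances will be equalized. They are selected at random, so that enough of Lemma 2 survives.

Let $n=b^d$ with integers $b,d\ge2$. Identify the indices $j$ with the words $(j_1,\dots,j_d)\in\{1,\dots,b\}^d$, ordered lexicographically, and write $j_{<t}=(j_1,\dots,j_{t-1})$. Bits $Z(i,\omega,h)$ and $\zeta(i,j,t,h)$ will be chosen for every level $i\le L$, word $\omega$ of fewer than $d$ digits, digit $h$, index $j$ and position $t$. Define
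$$\varphi_{i,j}(j')=\sum_{t:\ j'_t<j_t}Z(i,j_{<t},j'_t),\qquad 
\psi_{i,j}(j')=\Big(1-\sum_{t:\ j'_t\ne j_t}\zeta(i,j,t,j'_t)\Big)^2 .$$
The form of $\psi$ is borrowed from the unique disjointness matrix used in [7]. A pair $(i,j)$ is *active* if $Z(i,j_{<t},j_t)=1$ for all $t$. It *touches* $j'$ if $j'=j$ or $\varphi_{i,j}(j')=\psi_{i,j}(j')=0$.

**Lemma 5** *Let $p=1+\lceil4^{d+1}\ln(nL)\rceil$ and $H=d!\,p^d$. The bits can be chosen so that:*

*(a) at least $2^{-d-1}nL$ pairs are active;*

*(b) for each level $i$, any $H$ distinct indices include some $j<j'$ such that $(i,j)$ touches $j'$;*

*(c) any $H$ pairs with distinct levels include some $(i,j)$ and $(i',j')$ such that $i<i'$ and $(i',j')$ touches $j$.*

**Proof.** Take independent fair bits. The fraction of active pairs has mean $2^{-d}$ and is at most one. So (a) holds with probability at least $2^{-d-1}$.

The sunflower lemma [5] states that more than $d!(p-1)^d$ distinct sets of size $d$ include $p$ sets whose pairwise intersections all coincide. Apply it to the sets $\{(t,j_t):t\le d\}$. Among any $H$ distinct indices there are then $p$ whose digits, in each position, are either all equal or all different. Property (c) is trivial if an index is repeated. It therefore suffices to establish (b) and (c) for such families of $p$ indices. Fix one, with its levels, and let $\mathcal T\ne\emptyset$ be the set of positions where the digits differ.

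For (c), let $i<i'$. The pair $(i',j')$ touches $j$ if $Z(i',j'_{<t},j_t)=0$ for all $t\in\mathcal T$ and exactly one of the bits $\zeta(i',j',t,j_t)$, $t\in\mathcal T$, equals one. This event has probability at least $4^{-d}$. The $\binom p2$ events of this kind use disjoint sets of bits, because the level identifies $j'$ and the digit identifies $j$.

For (b), use the analogous event for $(i,j)$ touching $j'$, where $j<j'$. The condition on $Z$ at the first position of $\mathcal T$ can be dropped, since there $j'_t>j_t$. The events again use disjoint sets of bits, since each remaining prefix $j_{<t}$ identifies $j$ and each digit $j'_t$ identifies $j'$.

By a union bound, (b) or (c) fails with probability at most
$$2(nL)^p\exp\big(-4^{-d}p(p-1)/2\big)\le2(nL)^{-p}<2^{-d-1}. \qquad □$$

**Theorem 3** *For every integer $\kappa\ge1$ there are constants $C_\kappa$ and $m_\kappa$ such that, for $m\ge m_\kappa$ and $m\le n\le m^\kappa$,*
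$$R(n,m)\ge\frac{nm}{C_\kappa(\log m)^{6\kappa+2}}.$$

**Proof.** Set $d=3\kappa$ and $b=\lfloor n^{1/d}\rfloor\le m^{1/3}$. For large $m$ one has $b\ge2$, and replacing $n$ by $b^d$ loses at most a factor $2^d$. Let
$$L=\big\lfloor m/(2+2\lceil\log(n+2)\rceil)\big\rfloor,$$
and choose the bits as in Lemma 5.

*The responses.* Let $a_{i,j}\in\{1,\dots,n\}$ be the lexicographic rank of $j$ if $(i,j)$ is active, and let $a_{i,j}=n+1$ otherwise. Let the binary vector $P_j$ list the binary digits of $a_{1,j},\dots,a_{L,j}$ and all the indicators $\mathbf 1\{j_t=h,\ j_{t'}=h'\}$. For sufficiently small $\varepsilon>0$, set
$$x_j=(P_j,\ a_{1,j}\varepsilon,\dots,a_{L,j}\varepsilon^L).$$
The dimension is at most $m/2+d^2b^2$, which is at most $m$ for large $m$.

Let $E$ be the space of functions $j'\mapsto\langle P_{j'},\tau\rangle$. It contains the constants and the functions $j'\mapsto a_{i,j'}$, $\varphi_{i,j}$ and $\psi_{i,j}$. For $\|\tau\|_\infty\le1/2$,
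$$\big\|P_{j'}-(\tfrac12\mathbf 1+\tau)\big\|_1=\text{const}-2\langle P_{j'},\tau\rangle, \tag{12}$$
with a constant independent of $j'$. Thus the binary coordinates can cancel any sufficiently small element of $E$.

*The tests.* Use the tests of Definition 2 for which $(i,j)$ is active, with the entry $j+1$ of $v_e$ replaced by $a_{i,j}+1$. Their total weight is at least $2^{-d-1}nL$. For active $(i,j)$, put
$$\rho_{i,j}(j')=n\varphi_{i,j}(j')+\psi_{i,j}(j')-(a_{i,j}+1-a_{i,j'})_+ .$$
The last term is nonzero in only two cases. If $j'=j$, it equals $1$ and $\rho_{i,j}(j)=0$. If $j'<j$ and $(i,j')$ is active, it is at most $n$, and the first position where $j'$ and $j$ differ gives $\varphi_{i,j}(j')\ge1$. Hence $\rho_{i,j}\ge0$, and $\rho_{i,j}(j')=0$ whenever $(i,j)$ touches $j'$.

Let $e$ be a test with pair $(i,j)$, and let $v=v_e$. For $k\ne i$ one has $v_k\in\{0,n+1\}$, so $|v_k-a_{k,j'}|$ belongs to $E$ as a function of $j'$. Moreover,
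$$|v_i-a_{i,j'}|=a_{i,j'}-v_i+2(v_i-a_{i,j'})_+ .$$
Therefore $\sum_k\varepsilon^k|v_k-a_{k,j'}|$ equals $-2\varepsilon^i\rho_{i,j}(j')$ plus an element of $E$ of size $O(\varepsilon)$. By (12), there is a point $(c_e,r_e)\in\mathcal P(\mathcal X)$, with level coordinates $v_k\varepsilon^k$ and all other coordinates of $c_e$ in $[0,1]$, such that
$$\|x_{j'}-c_e\|_1=r_e-2\varepsilon^i\rho_{i,j}(j')\quad\text{for all } j'.$$

Define $s_{j,z}$ as before, with signs $\mathbf 1-2P_j$ on the binary coordinates. The same cancellation with $v=(n+1)z$ makes all distances equal, so the minimum of $s_{j,z}$ on $\mathcal P(\mathcal X)$ is zero. For tests $e,e'$ with pairs $(i,j)$ and $(i',j')$, let $S(e,e')=s_{j,z}(c_{e'},r_{e'})$. This equals $\varepsilon^{i'}\rho_{i',j'}(j)$ plus the sum (3) at $v_{e'}$, with thresholds $a_{k,j}$ in place of $j$. Thus $S(e,e)\ge\varepsilon^i$. Agreement at all levels $k<t$ gives $S(e,e')\le\Gamma\varepsilon^t$, with $\Gamma$ independent of $\varepsilon$, provided that $t\le i'$ or $(i',j')$ touches $j$.

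*Counting.* Assume $R(\mathcal X)<nL$, since otherwise the claim holds. Take $\varepsilon<(\Gamma nL)^{-2}$ and color the tests as before. Then (5) holds with $\Gamma^2$ in place of $4n^2$.

By Lemma 5(b) and the proof of Lemma 2(a), one color uses fewer than $H$ indices at each node. Split its tests into $H$ classes, each using at most one index $j(u)$ at each node $u$. Fix a class and define $U$, $A_u$ and $N$ for it as in Section 3, with $V=U$.

Join nodes $u\prec u'$ of $U$ by an edge if $(|u'|+1,j(u'))$ touches $j(u)$. The proof of Lemma 2(b) applies to every edge, the bit of $z$ at level $i'$ being chosen to agree with $v_{e'}$. So (7) holds when $N_u$ counts only the later prefixes joined to $u$.

By Lemma 5(c), the graph on the $N(w)$ nodes with $w\in A_u$ has no independent set of size $H$. By Turán's theorem, a graph with $N\ge1$ vertices and average degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$. Hence, if $N\ge1$, one of these nodes has at least $(N/H-1)/2$ later neighbors. In all cases,
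$$2^{N/(2H)}\le1+2\sum_{u\in U}\mathbf 1_{A_u}2^{N_u}.$$
By (7) and Jensen's inequality, $\mathbb EN\le2H\log(1+L)$. The weight of the class is at most $2\,\mathbb EN$, so that of the color is at most $4H^2\log(1+L)$. It follows that
$$R(\mathcal X)\ge\frac{nL}{2^{d+3}H^2\log(1+L)}.$$
For fixed $\kappa$, one has $H=O((\log m)^d)$ and $L=\Omega(m/\log m)$, which gives the result. □

**Remark 1** Some restriction on $n$ is necessary. The $2^m$ inequalities $r\ge\langle\sigma,c\rangle-\min_j\langle\sigma,x_j\rangle$, $\sigma\in\{\pm1\}^m$, describe $\mathcal P(\mathcal X)$ for every $n$.

## 6 Illustrative example

Table 1 compares Theorem 1 with the sizes of the LPs in [3]. The constants have not been optimized, and at these sizes Theorem 1 is stronger than Theorem 2.

**Table 1.** Number of inequalities for the set (2).

| $n$ | $m$ | LP of [3] on one box | Any exact formulation (at least) | LP (1) |
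|---|---|---|---|---|
| 100 | 1000 | 4,100 | 5,104 | 200,100 |
| 500 | 1000 | 4,500 | 15,681 | 1,000,500 |
| 1000 | 2000 | 9,000 | 55,750 | 4,001,000 |

The very fast decay in (2) can be replaced by any fixed decay rate, at the cost of a logarithmic factor. Fix a pole $a\in(0,1)$, let $\gamma=(1-a)/n$, and consider
$$x_j=(\mathbf e_j,\ j\gamma a,\ j\gamma a^2,\dots,\ j\gamma a^{m-n}).$$
Each plant is the sum of a pure delay and a delayed first-order filter, truncated to $m$ samples. Put
$$p=\Big\lceil\frac{\log(4n^4m^2)}{\log(1/a)}\Big\rceil,\qquad \varepsilon=a^p,\qquad L=\Big\lfloor\frac{m-n}{p}\Big\rfloor .$$
Use every $p$-th sample of the filter as a level. At its other samples, set $c$ to zero and $\sigma$ to $-1$. The distances $\delta_j$ over all filter samples are at most one, so the first $n$ coordinates still equalize them. Formula (3) is only multiplied by $\gamma$, which cancels in (5). Hence, for $4\le n\le m/2$ and large $m$, these plants require $\Omega\big(nm/(\log m\,\log\log n)\big)$ inequalities, with a constant depending on $a$.

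**Remark 2** Exactness matters, as a standard rounding argument shows. Let $0<\eta<1$, translate $x_1$ to the origin, and set $\Delta=\max_j\|x_j\|_1$, so that $\Delta\le2F(c)$ for all $c$. Replace entries of magnitude at most $\eta\Delta/(4m)$ by zero. Round the others toward zero to the form $\pm\Delta(1+\eta/4)^{-k}$. Each response moves by at most $\eta\Delta/2$, so $F$ changes by a factor between $1-\eta$ and $1+\eta$. Equal entries in a coordinate can share a variable in (1). This leaves $O(n+m\eta^{-1}\log(2m/\eta))$ inequalities.

## 7 Conclusions

The worst-case size of an exact linear description of the ℓ₁ uncertainty models containing $n$ responses of length $m$ has been determined up to a factor $O(\log\log n)$ for $4\le n\le m$. For $n$ polynomial in $m$, it has been determined up to a polylogarithmic factor. In these ranges, the large LP which motivated [3] cannot be compressed by more than such factors. In particular, the $O(n+m)$ size of the local LPs in [3] cannot be achieved by a single exact formulation.

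Two questions remain open. The first is whether the factor $\log\log n$ can be removed. The second is the size needed for integer data of polynomially bounded magnitude, since the examples given here use samples of many different orders of magnitude.
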